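# SHAFF is strongly universally consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHAFF estimates all Shapley effects from a single random forest. It is known to be consistent in probability when the inputs have a density bounded above and below, the regression function is continuous, the noise is sub-Gaussian, the trees have logarithmically many leaves, and more variable subsets are sampled than there are observations. We prove that, with ties broken at random, SHAFF is consistent for every distribution whose output has finite positive variance. With polylogarithmically many trees, the convergence is almost sure. The trees may be bootstrapped and fully grown, provided that the minimal size of the projected cells tends to infinity, however slowly, and is negligible compared with the resample size. We show that neither requirement can be dropped, and that our condition on the number of subsets has the best possible exponent. We also give a finite-sample error bound.

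## 1 Introduction

Variable importance is used to explore data that are not yet understood. Such data often contain duplicated or discrete inputs, threshold effects and heavy tails. A guarantee for an importance measure is therefore most useful when it assumes nothing about the distribution. This article gives such a guarantee for SHAFF, the algorithm of Bénard, Biau, Da Veiga and Scornet (2022), hereafter BBDS.

**Shapley effects.** Let $X\in\mathbb R^p$ with $p\ge2$, and let $Y$ be real with $0<\mathbb V[Y]<\infty$. For $U\subset[p]=\{1,\dots,p\}$, put $m_U(X)=\mathbb E[Y\mid X^{(U)}]$ and $v^\star(U)=\mathbb V[m_U(X)]/\mathbb V[Y]$. The Shapley effects (Owen, 2014) are the coordinates of the vector $\mathbf{Sh}^\star$ given by
$$Sh^\star_j=\frac1p\sum_{U\subset[p]\setminus\{j\}}\binom{p-1}{|U|}^{-1}\big(v^\star(U\cup\{j\})-v^\star(U)\big).$$
We observe the first $n$ terms of a sequence of independent copies $(X_i,Y_i)$ of $(X,Y)$. An estimate is *universally consistent* if it converges to $\mathbf{Sh}^\star$ in probability for every such distribution. It is *strongly* universally consistent if the convergence is almost sure.

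**Related work.** The closest result is Theorem 1 of BBDS, which Table 1 compares with ours. None of the three experiments in that article satisfies its distributional assumption. The Sobol-MDA (Bénard, Da Veiga and Scornet, 2022), where projected trees originate, is analysed under the same assumption.

| | BBDS, Theorem 1 | Theorem 1 below |
|---|---|---|
| Inputs | density on $[0,1]^p$, bounded above and below | arbitrary |
| Output | continuous signal, independent sub-Gaussian noise | finite positive variance |
| Resampling | subsampling | subsampling or bootstrap |
| Leaves per tree, $t_n$ | $O(\log n)$ | no upper limit |
| Sampled subsets, $K_n$ | $\gg n\times$ number of trees | $\gg t_n$ (times $\log n$ for a.s. convergence) |
| Convergence | in probability | in probability and almost sure |

*Table 1: Consistency results for SHAFF.*

Other estimates treat each subset $U$ separately, by nearest neighbours (Broto et al., 2020), by refitting a model (Williamson and Feng, 2020), or by kernels (Da Veiga et al., 2023). The last two reach the rate $n^{-1/2}$ under rate or smoothness conditions. Universal consistency can also be obtained by refitting a universally consistent regression estimate (Stone, 1977) for each $U$, but SHAFF is designed to avoid refitting.

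For regression itself, results on data-dependent partitions include Gordon and Olshen (1984) and Nobel (1996). Forests with balanced cuts and random directions are studied by Meinshausen (2006), Wager and Athey (2018), Bladt and Lemvig (2026) and Bettinger et al. (2026). Chetverikov et al. (2026) prove that a fixed node size makes univariate forests inconsistent. These works do not cover projected trees, whose cells overlap and need not lie inside a leaf.

**Outline.** Section 2 specifies the algorithm. Section 3 states the main theorem and derives it from three lemmas. Section 4 treats sharpness and rates. The remaining proofs are in the appendices. Throughout, $C$ denotes an absolute constant that may change from line to line, and the index $n$ is often omitted.

## 2 SHAFF Algorithm

**Initial random forest.** The forest has $M$ trees, which are i.i.d. given the data. Each tree is grown level by level from $a$ draws from the sample, uses cuts of the form $x^{(j)}\le z$, and has at most $t$ leaves. Fix $\kappa\in(0,1/4]$. The draws are made either with replacement, and then $a\le n$, or without replacement, and then $a\le(1-\kappa)n$. In both cases, each observation is out-of-bag with probability at least $\kappa$.

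An input with atoms is replaced by its ranks. Ties are broken by independent uniform variables $\zeta_i^{(j)}$ attached to the observations. Without a convention of this kind, the balanced cuts used below need not exist.

We use a weak form of the two modifications of the splitting rule made by BBDS. Fix $\gamma\in(0,1/3]$ and $\delta\in(0,1]$. Each new node is, independently of everything before, *marked $j$* with probability $\delta/p$ for each $j\in[p]$, and unmarked otherwise. Let $d\ge1$ be an integer with $16^d\le a$, and call a node *heavy* if it holds at least $4^{-d}a$ draws. The forest is **$d$-regular** if

- every heavy node of depth less than $d$ is split;
- when such a node is marked $j$, it is split along variable $j$, and each child receives at least a fraction $\gamma$ of its draws.

We require this only for resamples in which no observation is drawn more than $\sqrt a/3$ times. For these resamples, balanced cuts exist in all heavy nodes. Apart from this, the cuts are arbitrary. In particular, they may maximize the CART criterion on the same outputs that are later averaged.

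### 2.1 Importance Sampling

Each internal node defines the set of variables used on the path from the root, including its own cut. Let $\hat p(U)$ be the frequency of $U$ among these sets in the forest, normalized over the nonempty proper subsets of $[p]$. Let $b$ be a bound on the total count contributed by one tree. When every node is counted, as in BBDS, we take $b=t$. One may also count each set once per tree, and then we take $b=2^p$.

SHAFF draws $K$ independent subsets from $\hat p$. If $U$ is drawn $N(U)$ times, its weight is
$$\omega(U)=w(U)\frac{N(U)}{K\hat p(U)},\qquad w(U)=\frac{p-1}{\binom p{|U|}|U|(p-|U|)},$$
with $0/0=0$. In paired sampling, each draw shares its weight with its complement, so $\omega(U)$ becomes $(\omega(U)+\omega(U^c))/2$. Our results hold with or without pairing.

### 2.2 Projected Random Forests

Fix a nonempty $U$, a tree and a point $x$. Start from the cell $\mathbb R^p$ and descend the tree level by level. At a cut on a variable outside $U$, visit both children. At a cut on a variable in $U$, follow $x$ and intersect the current cell with the half-space containing $x$.

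The *projected cell* $\Gamma(x)$ is the last cell that holds at least $k$ draws, where $1\le k\le a$. This test may be made after each cut, as in Algorithm 1 of BBDS, or after each level. The tree predicts the mean output of the draws in $\Gamma(x)$.

Let $\Lambda_i$ be the set of trees for which observation $i$ is out-of-bag. Let $\hat m_U(i)$ be their average prediction at $X_i$, or $0$ if $\Lambda_i$ is empty. With $\hat\sigma_Y$ the empirical variance of the output, set
$$\hat v(U)=1-\frac1{n\hat\sigma_Y}\sum_{i=1}^n\big(Y_i-\hat m_U(i)\big)^2,$$
and $\hat v(U)=0$ if $\hat\sigma_Y=0$.

### 2.3 Shapley Effect Estimates

Write $\beta(U)=\sum_{j\in U}\beta_j$ and $\hat\tau=\max(0,\hat v([p]))$. The estimate $\widehat{\mathbf{Sh}}$ is any minimizer of
$$\ell(\beta)=\sum_{\emptyset\ne U\subsetneq[p]}\omega(U)\big(\hat v(U)-\beta(U)\big)^2$$
over $\beta\in[0,1]^p$ with $\beta([p])=\hat\tau$. The positive part in $\hat\tau$ keeps this constraint feasible.

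## 3 SHAFF Universal Consistency

Our assumptions concern only the parameters of the algorithm.

**(B1)** $a_n\to\infty$ and, for each $d$, the forest is $d$-regular for all large $n$.

**(B2)** $k_n/a_n\to0$, and either $k_n\to\infty$ or $t_n^p/a_n\to0$.

**(B3)** $M_n\to\infty$ and $K_n/b_n\to\infty$.

**Theorem 1.** *Assume (B1)–(B3), and let $(X,Y)$ have any distribution with $0<\mathbb V[Y]<\infty$.*

*(i) If $M_n\ge\log n$, or if $\mathbb E[Y^2\log(1+|Y|)]<\infty$, then $\widehat{\mathbf{Sh}}\to\mathbf{Sh}^\star$ in probability.*

*(ii) If $\liminf a_n/n>0$, $M_n\ge\log^4n$ and $K_n/(b_n\log n)\to\infty$, then $\widehat{\mathbf{Sh}}\to\mathbf{Sh}^\star$ almost surely.*

Part (i) contains the theorem of BBDS. Their forest satisfies (B1), their node size is fixed, and their output is sub-Gaussian. Their condition $2^{t_n}\log^9(a_n)/a_n\to0$ gives $t_n^p/a_n\to0$, and their condition $nM_n/K_n\to0$ gives $K_n/t_n\to\infty$.

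If sets are counted once per tree, part (ii) applies to fully grown bootstrapped trees with $M_n=K_n=\lceil\log^4n\rceil$.

The proof separates the error in the weights from the error in the explained variances. Define
$$\varepsilon_w=\max_{\emptyset\ne U\subsetneq[p]}\Big|\frac{\omega(U)}{w(U)}-1\Big|,\qquad \varepsilon_v=\max_{U\ne\emptyset}|\hat v(U)-v^\star(U)|,\qquad q=\frac12\Big(\frac\delta p\Big)^p .$$

**Lemma 1.** *If the forest is $d$-regular for some $d\ge p$, then for all $u\in(0,1]$,*
$$\mathbb P(\varepsilon_w>u)\le2^pe^{-qM/8}+2^{p+1}e^{-u^2qK/(6b)}.$$

**Lemma 2.** *Assume (B1), (B2), $M_n\to\infty$ and $\mathbb EY^2<\infty$, and let $U$ be nonempty. Under either condition of Theorem 1(i),*
$$\frac1n\sum_{i=1}^n\big(\hat m_U(i)-m_U(X_i)\big)^2\longrightarrow0$$
*in mean. If $\liminf a_n/n>0$ and $M_n\ge\log^4n$, the convergence is also almost sure.*

**Lemma 3.** *We always have $\|\widehat{\mathbf{Sh}}-\mathbf{Sh}^\star\|_2\le C\sqrt{\log p}\,\min(1,\varepsilon_v+\varepsilon_w)$.*

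Lemma 2 is the main step. When $k_n$ grows slowly, an adaptively chosen cell may hold few draws but many out-of-bag points. One extreme output can then enter many predictions. We show that averaging over resamples removes this effect: for every data set and every splitting rule, the averaged projected tree is an operator of norm at most $Cp$ on the empirical $L^2$ space (Lemma 8). This bound plays the role of the first condition in Stone's (1977) theorem, which concerns weights that do not depend on the outputs.

*Proof of Theorem 1.* Limits are in probability for (i) and almost sure for (ii). Lemma 1 gives $\varepsilon_w\to0$, using the Borel–Cantelli lemma in case (ii). By Lemma 2, the triangle inequality and the law of large numbers,
$$\frac1n\sum_{i=1}^n(Y_i-\hat m_U(i))^2\longrightarrow\mathbb E(Y-m_U(X))^2=\mathbb V[Y]\,(1-v^\star(U)).$$
Since $\hat\sigma_Y\to\mathbb V[Y]$, we obtain $\varepsilon_v\to0$. Lemma 3 concludes. ∎

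## 4 Sharpness and Rates

**Necessary conditions.** We say that trees are *grown to size $k$* if every leaf holds at least $k$ draws and fewer than $2k$ distinct in-bag observations.

**Theorem 2.** *In cases (i) and (ii) below, SHAFF is inconsistent for some distribution with bounded output, whatever the splitting rule, $M_n$ and $K_n$.*

*(i) $\limsup k_n/a_n>0$.*

*(ii) $\liminf k_n<\infty$, $\liminf a_n/n>0$, and the trees are grown to size $k_n$.*

*Moreover:*

*(iii) For every $\theta\in(0,1)$, there are a dimension $p$, a distribution with bounded output, and a forest satisfying (B1), (B2) and $M_n\ge\log n$, for which SHAFF is inconsistent when every node is counted and $K_n=\lceil t_n^\theta\rceil$.*

For example, subsample $\lfloor n/2\rfloor$ observations. Split every node holding at least $2k_n$ draws into children holding at least $k_n$, with a balanced cut along $j$ when the node is marked $j$. Take $M_n\ge\log n$ and $K_n/b_n\to\infty$. By Theorems 1 and 2, this version of SHAFF is universally consistent **if and only if** $k_n\to\infty$ and $k_n/n\to0$.

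**Finite-sample bound.** For $x,y\ge0$, define $H(x,y)=x\log(e+y/x)$, with $H(0,y)=0$. Put
$$\psi=e^{-\gamma\delta d/p}+H(2^{pd}k/a,1).$$

**Theorem 3.** *Let $X\in[0,1]^p$ have atomless marginals, and let $|Y|\le1$. Suppose that $|m_U(x)-m_U(x')|\le L\|x^{(U)}-x'^{(U)}\|_\infty^\alpha$ for all $U$, with $\alpha\in(0,1/2]$. If the forest is $d$-regular with $d\ge p$, then*
$$\mathbb E\|\widehat{\mathbf{Sh}}-\mathbf{Sh}^\star\|_2\le\frac{C\,3^p}{\kappa\mathbb V[Y]}\Big[L^2\psi^{2\alpha}+\frac{\log^2(ek)}k+\frac1{\sqrt n}+\sqrt{\frac b{qK}}+e^{-\kappa qM/8}\Big].$$

No joint density is required. For fixed $p$, take $k=\lfloor\sqrt a\rfloor$, $d=\lfloor\log_2(a)/(4p)\rfloor$, $M\ge\log^2a$ and $K\ge b\,a^{2c}$, where $c=2\alpha\gamma\delta/(3p^2)$. The error is then $O(a^{-c})$. If instead $k$ is held fixed under (B1) and (B3), the limiting error is $O(\log^2(ek)/k)$.

## 5 Conclusion

SHAFF needs no distributional assumption beyond the one that makes Shapley effects well defined. Its projected cells should be tuned under the same conditions as nearest neighbours. Since conditional SHAP values are fixed linear combinations of the functions $m_U$, Lemma 2 also gives the mean square consistency of their out-of-bag plug-in estimates.

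Some limits remain. We keep the occasional random, balanced cuts of BBDS, so Breiman's unmodified splitting rule is not covered. The exponent in Theorem 3 is small, and the constants grow at least exponentially with $p$. We do not know whether the logarithmic conditions on $M_n$ are necessary.

## A Properties of Projected Trees

**Reduction to the unit cube.** Let $F_j$ be the distribution function of $X^{(j)}$, and set
$$\tilde X^{(j)}=F_j(X^{(j)}-)+\zeta^{(j)}\big(F_j(X^{(j)})-F_j(X^{(j)}-)\big).$$
This variable is uniform on $[0,1]$ and almost surely determines $X^{(j)}$ (Rüschendorf, 2009). Since $\zeta$ is independent of $(X,Y)$, we have $\mathbb E[Y\mid\tilde X^{(U)}]=m_U(X)$. Almost surely, the values $\tilde X_i^{(j)}$ are ordered like the tie-broken ranks, so every cut acts on the sample as a cut on $\tilde X$. We may therefore assume that $X\in[0,1]^p$ has atomless marginals. Appendices A and B allow the cuts to depend on the whole sample, so the use of ranks causes no difficulty.

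**Notation.** We identify $B\subset\mathbb R^p$ with $\{i:X_i\in B\}$, and a function of $(X,Y)$ with its values on the sample. Let $P_n$ be the uniform measure on $[n]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_n$. Let $P^*$ be the empirical measure of the $a$ draws of one tree, and let $\mathbb E^*$ denote expectation given the data. For fixed $U$ and every $i\in[n]$, in-bag or not, define
$$Tf(i)=\frac{P^*(f1_{\Gamma(X_i)})}{P^*(\Gamma(X_i))},\qquad \bar T=\mathbb E^*T.$$

The function $H$ is concave, homogeneous of degree one, and nondecreasing in each argument. It satisfies $x\le H(x,y)$, $H(cx,y)\le cH(x,y)$ for $c\ge1$, and
$$\int_0^1\min(y,x/\lambda)\,d\lambda\le2H(x,y).\tag{A.1}$$

The probability that some observation is drawn at least $h$ times is at most $n\binom ahn^{-h}\le a/h!$. Hence the resamples excluded from the definition of regularity have probability at most $C/a$, and at most $1/2$ when $a\ge256$.

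**Structure of the cells.** In the descent of Section 2.2, the next cut depends only on the sides taken at the earlier cuts. All the cells that can arise are therefore nodes of one axis-aligned tree on the variables in $U$, the *projected tree*. In particular, any two of them are nested or disjoint. Let $\Gamma_d(x)$ be the cell obtained, without stopping, once all visited nodes of depth less than $d$ have been processed.

- **(P1)** A disjoint family of cells $\Gamma(x)$ has at most $r_0=\min(\lfloor a/k\rfloor,t^p)$ members. Indeed, each holds at least $k$ draws and is a union of boxes of the grid formed by the thresholds of the tree.
- **(P2)** By the same grid argument, the cells $\Gamma_d(x)$ form a partition with at most $2^{pd}$ members. If $\Gamma_d(x)$ holds at least $k$ draws, then $\Gamma(x)\subset\Gamma_d(x)$.
- **(P3)** If $x'\in\Gamma_d(x)$, then $(x'^{(U)},x^{(U^c)})$ and $x$ lie in the same cell of the initial tree truncated at depth $d$. This holds because the descent visits the ordinary path of $x$.

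### A.1 Uniform Deviations

Let $\mathcal G_r$ be the class of unions of at most $r$ disjoint nodes of an axis-aligned tree. The tree is arbitrary, and the empty union is allowed. Let $S_r(N)$ be the largest number of traces of $\mathcal G_r$ on $N$ points. The usual count of tree partitions (see Leboeuf et al., 2020) costs $\log N$ per cut. A finer count is needed to let $k_n$ grow slowly.

**Lemma 4.** $\log S_r(N)\le CH(pr,N)$.

*Proof.* Consider $s$ disjoint nodes, each containing at least one of the points, with $1\le s\le\min(r,N)$. Keep only the $s-1$ cuts that have chosen nodes on both sides. They form a tree with $s$ leaves, each containing one chosen node. Apply this reduced tree to the $N$ points.

There are at most $4^s$ shapes. Given the earlier cuts, the action of a cut is determined by its variable, by which side is smaller, and by the number of points on that side. Call this number the *size* of the cut.

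A tree on $N'\ge u$ points has at most $N'/u-1$ cuts of size at least $u$. This follows by induction. If the root cut has size at least $u$, add the bounds for the two children. Otherwise, only the larger child can contain such cuts.

The $i$-th largest size is thus at most $N/i$, and the product of the sizes is at most $N^{s-1}/(s-1)!\le Q:=(eN/s)^s$. The number of $(s-1)$-tuples of positive integers with product at most $Q$ is at most $Q^2(\sum_{u\ge1}u^{-2})^{s-1}\le2^sQ^2$.

Each chosen node is a box, so it is obtained from its leaf by intersecting with $2p$ half-spaces in a fixed order. The trace is determined by the numbers of points removed at these $2ps$ steps, and these numbers sum to at most $N$. Altogether, there are at most
$$(16p)^s\,(eN/s)^{2s}\binom{N+2ps}{2ps}$$
traces. The logarithm of this number is at most $CH(ps,N)\le CH(pr,N)$. Summing over $s$ gives the result. ∎

The next lemma uses the offset symmetrization of Liang et al. (2015).

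**Lemma 5.** *Let $Q$ be uniform on a set of indices, and let $Q^*$ be the empirical measure of $a'$ draws from this set, with or without replacement. For every fixed function $f$, every $\theta>0$ and every fixed set $G$,*
$$\mathbb E^*\sup_{B\in\mathcal G_r}\big\{(Q^*-Q)(f1_B)-\theta(Q^*+Q)(f^21_B)\big\}\le\frac C\theta H\Big(\frac{pr}{a'},Q(f\ne0)\Big),\tag{A.2}$$
$$\mathbb E^*\sup_{B\in\mathcal G_r}(Q-2Q^*)(G\cap B)\le CH\Big(\frac{pr}{a'},Q(G)\Big).\tag{A.3}$$

*Proof.* A convex function of a sum of vectors drawn without replacement has expectation at most that obtained with replacement (Hoeffding, 1963, Theorem 4; van der Vaart and Wellner, 1996, Proposition A.1.9). The supremum in (A.2) is convex in $Q^*$, so we may assume that the draws $Z_1,\dots,Z_{a'}$ are independent.

Introducing a ghost sample and independent uniform signs $\sigma_i$, we bound the left side of (A.2) by
$$\frac2{a'}\,\mathbb E^*\sup_{B}\sum_i\big(\sigma_if(Z_i)-\theta f(Z_i)^2\big)1_B(Z_i).$$
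Given the draws, each of these sums $\Sigma_B$ satisfies $\mathbb E e^{2\theta\Sigma_B}\le1$. There are at most $S_r(N)$ different sums, where $N$ is the number of draws with $f\ne0$. The conditional mean of their maximum is thus at most $\log S_r(N)/(2\theta)$. Lemma 4 and the concavity of $H$ give (A.2). For (A.3), take $f=-1_G$ and $\theta=1/3$. ∎

### A.2 Approximation Error

Let $\Delta(i)$ be the maximum of $\|X_i^{(U)}-X_{i'}^{(U)}\|_\infty$ over the sample points $X_{i'}\in\Gamma(X_i)$.

**Lemma 6.** *If the forest is $d$-regular, then $\mathbb E^*P_n\Delta\le Cp\,\psi$.*

*Proof.* Let $L_j(A)$ be the length of the $j$-th side of a node $A\subset[0,1]^p$ of the initial tree. Let $\Phi_{h,j}$ be the sum of $P^*(A)L_j(A)$ over the heavy nodes of depth $h$. Condition on a resample that is not excluded.

A heavy node has a heavy parent, and no cut increases the total contribution of a node. A balanced cut of $A$ along $j$, with children $A_1$ and $A_2$, gives
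$$P^*(A_1)L_j(A_1)+P^*(A_2)L_j(A_2)\le(1-\gamma)P^*(A)L_j(A).$$
Averaging over the marks, level by level, shows that $\Phi_{d,j}$ has mean at most $(1-\gamma\delta/p)^d$.

Let $\mathcal A$ be the partition given by the tree truncated at depth $d$. Its heavy cells have depth $d$. Its other cells have total $P^*$-mass at most $2^d4^{-d}$. With diameters in the sup norm, and adding back the excluded resamples,
$$\mathbb E^*\sum_{A\in\mathcal A}P^*(A)\operatorname{diam}A\le pe^{-\gamma\delta d/p}+2^{-d}+C/a.$$

Let $B_0$ be the union of the cells $\Gamma_d(x)$ that hold fewer than $k$ draws. By (P2), $P^*(B_0)\le2^{pd}k/a$. By (P2) and (P3),
$$P_n\Delta\le P_n(B_0)+\int_0^1P_n\Big(\bigcup\{A\in\mathcal A:\operatorname{diam}A>u\}\Big)du.$$
All the sets on the right belong to $\mathcal G_{2^{pd}}$. Let $D$ be the supremum of $P_n-2P^*$ over this class. Then
$$P_n\Delta\le2\cdot2^{pd}k/a+2\sum_{A\in\mathcal A}P^*(A)\operatorname{diam}A+2D.$$
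Finally, (A.3) gives $\mathbb E^*D\le CpH(2^{pd}/a,1)$. ∎

### A.3 Bounded Noise

**Lemma 7.** *Let $\xi=\xi(X,Y)$ satisfy $|\xi|\le1$ and $\mathbb E[\xi\mid X^{(U)}]=0$. Put $\eta=H(pr_0/a,1)$. Then $\mathbb E\|T\xi\|_n^2\le CH(\eta,1)$. If $r_0/a\to0$, then also $\mathbb E^*\|T\xi\|_n^2\to0$ almost surely.*

*Proof.* Fix $\lambda\in(0,1)$ and put $\theta=\lambda/10$. Taking suprema over the sets $B\in\mathcal G_{r_0}$ that depend only on $x^{(U)}$, define
$$\begin{aligned}
D_0&=\sup\,(P_n-2P^*)(B),\\
D_1&=\sup\,\{(P^*-P_n)(\xi1_B)-\theta(P^*+P_n)(B)\},\\
D_2&=\sup\,\{P_n(\xi1_B)-\theta P_n(B)\}.
\end{aligned}$$
Lemma 5 gives $\mathbb E^*D_0\le C\eta$ and $\mathbb E^*D_1\le C\eta/\theta$.

Given $X_1^{(U)},\dots,X_n^{(U)}$, the traces of these sets are fixed, and the $\xi_i$ are independent and centered. Hoeffding's lemma and a union bound give
$$\mathbb P\big(2\theta nD_2>\log S_{r_0}(n)+u\big)\le e^{-u}.$$
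By Lemma 4 and $a\le n$, we have $\log S_{r_0}(n)\le Cn\eta$. Thus $\mathbb ED_2\le C\eta/\theta$, and $D_2\to0$ almost surely if $\eta\to0$.

Now let $B$ be the union of the cells $\Gamma(X_i)$ for which $T\xi(i)>\lambda$. The maximal cells among them are disjoint. Hence $B\in\mathcal G_{r_0}$ by (P1), and
$$\lambda P^*(B)\le P^*(\xi1_B)\le D_1+D_2+\theta P^*(B)+2\theta P_n(B)\le D_1+D_2+2\theta D_0+\frac\lambda2P^*(B).$$
Since $P_n(B)\le2P^*(B)+D_0$, it follows that
$$\mathbb E^*P_n(T\xi>\lambda)\le C\eta/\lambda^2+4D_2/\lambda.$$
The same argument applies to $-\xi$. Therefore $\mathbb EP_n(|T\xi|^2>u)\le\min(1,C\eta/u)$, and (A.1) gives the first claim. The second follows from $\|T\xi\|_n^2\le\lambda^2+P_n(|T\xi|>\lambda)$, letting $\lambda\to0$ along a sequence. ∎

### A.4 Unbounded Outputs

**Lemma 8.** *For every data set, every splitting rule, every $k\ge1$ and every $f:[n]\to[0,\infty)$,*
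$$\|\bar Tf\|_n\le Cp\|f\|_n,\qquad \mathbb E^*\|Tf\|_n^2\le Cp\int_0^\infty H\big(P_n(f^2>s),1\big)\,ds.$$

*Proof.* Let $F,G\subset[n]$, $x=P_n(F)$ and $y=P_n(G)$. We first prove that
$$\langle1_G,\bar T1_F\rangle\le\min\big(y,\,CpH(x,y)\big).\tag{A.4}$$
The bound $y$ holds because $T1_F\le1$. It implies the other bound when $x\ge1/2$, so suppose that $x<1/2$.

Let $R$ be the number of draws in $F$, so that $\mathbb E^*R=ax$. The indices in $G\cap F$ contribute at most $x$ to the left side of (A.4). By Markov's inequality, the event $R>a/2$ contributes at most $2x$. If $R=0$, then $T1_F=0$.

Put $G'=G\setminus F$ and condition on a value $R\in[1,a/2]$. The other $a-R$ draws form a sample of the same type from the uniform measure $Q$ on $F^c$. Their empirical measure $Q^*$ satisfies $Q^*\le2P^*$. By (A.3), the variable
$$D=\sup_{B\in\mathcal G_R}(Q-2Q^*)(G'\cap B)$$
has conditional mean at most $CH(2pR/a,2y)$.

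For $\lambda\in(0,1)$, let $B_\lambda$ be the union of the cells $\Gamma(X_i)$ for which $T1_F(i)>\lambda$. The maximal ones are disjoint, and each contains a draw from $F$. Thus $B_\lambda\in\mathcal G_R$ and $P^*(B_\lambda)\le R/(a\lambda)$. Consequently,
$$P_n(G'\cap B_\lambda)\le Q(G'\cap B_\lambda)\le\frac{4R}{a\lambda}+D.$$
The left side is also at most $y$. Integrating over $\lambda$ with (A.1) gives
$$\langle1_{G'},T1_F\rangle\le2H(4R/a,y)+D.$$
Taking expectations and applying Jensen's inequality in $R$ proves (A.4).

Since $\log(e+z)\le Cz^{1/4}$ for $z\ge1$, we have
$$\min\big(y,CpH(x,y)\big)\le Cp\sqrt{xy}\,\min(x/y,y/x)^{1/4}.\tag{A.5}$$
Sort the values of $f$ in decreasing order. For $h\ge0$, let $F_h$ be the set of indices with rank in $[2^h,2^{h+1})$, and let $f_h$ be the value of rank $2^h$. Then
$$f\le\sum_hf_h1_{F_h},\qquad P_n(F_h)\le2^h/n,\qquad\sum_hf_h^2\,2^h/n\le2\|f\|_n^2.$$
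Decompose any $g\ge0$ in the same way. The right side of (A.4) is nondecreasing in $x$ and $y$, so (A.5) gives
$$\langle g,\bar Tf\rangle\le Cp\sum_{h,h'}2^{-|h-h'|/4}\Big(f_h\sqrt{2^h/n}\Big)\Big(g_{h'}\sqrt{2^{h'}/n}\Big)\le Cp\|f\|_n\|g\|_n.$$
The last step is the Cauchy–Schwarz inequality for each value of $h-h'$. Taking $g=\bar Tf$ proves the first claim.

For the second claim, use $(Tf)^2\le T(f^2)=\int_0^\infty T1_{\{f^2>s\}}\,ds$ and apply (A.4) with $G=[n]$. ∎

## B Proof of Lemmas 1, 2, and 3

*Proof of Lemma 1.* Condition on the data, and let $U=\{j_1,\dots,j_s\}$ be a nonempty proper subset. Since $a\ge16^d\ge256$, the resample of a tree is not excluded with probability at least $1/2$.

For such a resample, start at the root and always move to the child with more draws. The first $s$ nodes on this path are heavy. They are marked $j_1,\dots,j_s$ with probability $(\delta/p)^s$. Hence $U$ occurs in each tree with probability at least $q$.

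By Chernoff's bound, outside an event of probability $2^pe^{-qM/8}$, every such $U$ occurs in at least $qM/2$ trees. In that case $\hat p(U)\ge q/(2b)$. Given the forest, $N(U)$ is binomial with mean $K\hat p(U)$, so its relative deviation exceeds $u$ with probability at most $2e^{-u^2qK/(6b)}$. A union bound gives the result. Pairing cannot increase $\varepsilon_w$, because $w(U)=w(U^c)$. ∎

*Proof of Lemma 2.* Let $T_l$ be the operator of tree $l$. Let $Wf(i)$ be the average of $T_lf(i)$ over $l\in\Lambda_i$, or $0$ if $\Lambda_i$ is empty. Then $\hat m_U=WY$.

**Decomposition.** Let $Y'$ be a bounded truncation of $Y$, and put $\xi=Y'-\mathbb E[Y'\mid X^{(U)}]$. Let $g$ be a Lipschitz function of $x^{(U)}$ that approximates $\mathbb E[Y'\mid X^{(U)}]$ in $L^2$, and put $\rho=Y-g-\xi$. By the choice of $Y'$ and $g$, we can make $\mathbb E\rho^2$ arbitrarily small. The difference $\rho-Y$ is bounded, and
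$$WY-m_U=(Wg-g)+W\xi+W\rho-\mathbb E[\rho\mid X^{(U)}].\tag{B.1}$$

**Convergence in mean.** Given the data and $\Lambda_i$, the trees in $\Lambda_i$ are i.i.d. Their law is that of a tree conditioned on an event of probability at least $\kappa$. Moreover, $|\Lambda_i|$ is binomial, so
$$\mathbb P(\Lambda_i=\emptyset)\le e^{-\kappa M},\qquad\mathbb E\big[1_{\Lambda_i\ne\emptyset}/|\Lambda_i|\big]\le\frac2{\kappa M}.\tag{B.2}$$
Jensen's inequality then gives
$$\mathbb E\|Wg-g\|_n^2\le\kappa^{-1}\mathbb E\|Tg-g\|_n^2+\|g\|_\infty^2e^{-\kappa M},\qquad\mathbb E\|W\xi\|_n^2\le\kappa^{-1}\mathbb E\|T\xi\|_n^2.\tag{B.3}$$

We have $\|Tg-g\|_n^2\le\operatorname{Lip}(g)^2P_n\Delta$. In Lemma 6, let $n\to\infty$ and then $d\to\infty$. This shows that $\mathbb E^*\|Tg-g\|_n^2\to0$, uniformly in the data. By (B2), $r_0/a\to0$, so Lemma 7 gives $\mathbb E\|T\xi\|_n^2\to0$. The first two terms of (B.1) therefore vanish in the limit.

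Put $f=|\rho|$, so that $|W\rho|\le Wf$. Split the second moment of $Wf(i)$, given the data and $\Lambda_i$, into squared mean and variance. Then (B.2) and Lemma 8 give
$$\mathbb E\|W\rho\|_n^2\le\frac1{\kappa^2}\Big(\mathbb E\|\bar Tf\|_n^2+\frac2M\mathbb E\|Tf\|_n^2\Big)\le\frac{Cp^2}{\kappa^2}\Big(\mathbb E\rho^2+\frac{J_n}M\Big),$$
where $J_n=\mathbb E\int_0^\infty H(P_n(\rho^2>s),1)\,ds$.

The nonzero values of $P_n$ are at least $1/n$, so $J_n\le\log(e+n)\,\mathbb E\rho^2$. This handles the case $M\ge\log n$.

Suppose instead that $\mathbb E[Y^2\log(1+|Y|)]<\infty$, and put $u_s=\mathbb P(\rho^2>s)$. By concavity, $J_n\le\int_0^\infty H(u_s,1)\,ds$. Comparing $u_s$ with $(1+s)^{-2}$ gives
$$H(u_s,1)\le u_s\log\big(e+(1+s)^2\big)+H\big((1+s)^{-2},1\big).$$
Both terms are integrable, so $J_n/M\to0$.

In either case, (B.1) gives $\limsup\mathbb E\|WY-m_U\|_n^2\le Cp^2\kappa^{-2}\mathbb E\rho^2$, which is arbitrarily small.

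**Almost sure convergence.** We condition on the data sequence and apply the Borel–Cantelli lemma to the forests. The constants $c_1,c_2$ below may depend on $p$ and on $\liminf a_n/n$.

By Chernoff's bound, $\min_i|\Lambda_i|\ge\kappa M/2$ outside an event of probability $ne^{-\kappa M/8}$, which is summable. Thus, for all large $n$,
$$|Wg-g|+|W\xi|+|W\rho|\le\frac2{\kappa M}\sum_{l=1}^M\big(|T_lg-g|+|T_l\xi|+T_lf\big).$$
The variables $\|T_lg-g\|_n+\|T_l\xi\|_n$ are bounded and conditionally i.i.d. By Lemmas 6 and 7, their conditional mean tends to zero for almost every data sequence. By Hoeffding's inequality, so does their average, almost surely.

It remains to bound the average of the $T_lf$. Call a resample *typical* if no observation is drawn more than $\log n$ times and every box $A$ satisfies
$$P_n(A)\le2P^*(A)+c_1\log(n)/a.$$
Boxes have at most $(n+1)^{2p}$ traces on the sample. By Chernoff's bound, each trace violates this inequality with probability at most $n^{-c_1/8}$. For $c_1$ large enough, a resample is therefore atypical with probability $O(n^{-3})$.

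For a typical resample, let $f^*(i)$ be the largest $P^*$-average of $f$ over the nodes of the projected tree that contain $X_i$ and hold a draw. Then $Tf\le f^*$. Each set $\{f^*>\lambda\}$ is a disjoint union of nodes holding a draw, and each such node satisfies $P_n(A)\le(2+c_1\log n)P^*(A)$. Doob's $L^2$ maximal inequality under $P^*$ gives
$$\|Tf\|_n^2\le(2+c_1\log n)P^*\big((f^*)^2\big)\le4(2+c_1\log n)P^*(f^2)\le c_2\log^2(n)\|f\|_n^2.$$

Consider the norm $\|M^{-1}\sum_{l\text{ typical}}T_lf\|_n$. Its conditional mean is at most $\|\bar Tf\|_n+\sqrt{c_2/M}\,\log(n)\|f\|_n$. By the bounded differences inequality, it exceeds its mean by more than $\|f\|_n$ with probability at most $\exp(-M/(2c_2\log^2n))$. This is summable because $M\ge\log^4n$.

By Markov's inequality, the fraction of atypical trees is at most $1/n$ outside an event of probability $O(n^{-2})$. Each of these trees satisfies $\|Tf\|_n\le\max f\le\sqrt n\|f\|_n$, so their contribution vanishes.

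Lemma 8, (B.1) and the strong law of large numbers now give, almost surely,
$$\limsup\|WY-m_U\|_n\le Cp\,\kappa^{-1}(\mathbb E\rho^2)^{1/2}.$$
Let $\mathbb E\rho^2\to0$ along a sequence to conclude. ∎

*Proof of Lemma 3.* The error is at most $2$, so we may assume that $\varepsilon_w\le1/2$. Sums below run over the nonempty proper subsets.

The vector $\mathbf{Sh}^\star$ is nonnegative. It minimizes $\sum w(U)(v^\star(U)-\beta(U))^2$ on the hyperplane $\beta([p])=v^\star([p])$ (Charnes et al., 1988; Lundberg and Lee, 2017, Theorem 2). Hence the residual $R(U)=v^\star(U)-\mathbf{Sh}^\star(U)$ satisfies $|R|\le1$, and $\sum w(U)R(U)h(U)=0$ for every $h\in\mathbb R^p$ with $h([p])=0$.

Choose a feasible $\beta^0$ with $\|\beta^0-\mathbf{Sh}^\star\|_1\le\varepsilon_v$. To do so, rescale $\mathbf{Sh}^\star$ to have sum $\hat\tau$, or take equal coordinates if $\mathbf{Sh}^\star=0$. Put $h=\widehat{\mathbf{Sh}}-\beta^0$. The first-order condition at $\widehat{\mathbf{Sh}}$ gives
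$$\frac12\sum w(U)h(U)^2\le\sum\omega(U)h(U)^2\le\sum\omega(U)\big(\hat v(U)-\beta^0(U)\big)h(U).$$
We have $|\hat v(U)-\beta^0(U)-R(U)|\le2\varepsilon_v$. Together with the orthogonality of $R$, this bounds the right side by $(3\varepsilon_v+\varepsilon_w)\sum w(U)|h(U)|$. By the Cauchy–Schwarz inequality,
$$\sum w(U)h(U)^2\le4(3\varepsilon_v+\varepsilon_w)^2\sum w(U).$$

Since $h([p])=0$, the mean of $h(U)^2$ over the sets of size $s$ is $s(p-s)\|h\|_2^2/(p(p-1))$. Therefore
$$\sum w(U)h(U)^2=\frac{p-1}p\|h\|_2^2,\qquad\sum w(U)=\frac{2(p-1)}p\sum_{s=1}^{p-1}\frac1s.$$
The claim follows from $\|\widehat{\mathbf{Sh}}-\mathbf{Sh}^\star\|_2\le\|h\|_2+\varepsilon_v$. ∎

## C Proof of Theorems 2 and 3

*Proof of Theorem 2.* In (i) and (ii), take $X=(Z,\dots,Z)$ with $Z$ uniform on $[0,1]$, and take $U=[p]$. The output will be bounded, with $v^\star([p])>0$. The coordinates of $\widehat{\mathbf{Sh}}$ sum to $\hat\tau$, so consistency and bounded convergence would imply
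$$\mathbb E\|Y-WY\|_n^2\longrightarrow\mathbb E\big(Y-\mathbb E[Y\mid X]\big)^2.\tag{C.1}$$

**(i)** Suppose that $k/a\ge c>0$ along a subsequence, and let $Y=1_{Z\le c/4}$. Every tree prediction is at most $P^*(Y=1)/c$. Since observation $i$ is not drawn by the trees in $\Lambda_i$, we get $\mathbb E[WY(i)\mid Y_i=1]\le1/4$. The left side of (C.1) is thus at least $9c/64$, while the right side is zero.

**(ii)** We use runs of positive errors, the mechanism of Chetverikov et al. (2026). Pass to a subsequence on which $k$ is constant. Let $Y=Z+\epsilon$, where $\epsilon$ is uniform on $\{-2,2\}$ and independent of $Z$. The projected cells are the leaves, and they act on the sample as intervals of $Z$.

Given that $i$ is out-of-bag, the inclusion indicators of the other observations have nonpositive covariances, and their means are bounded away from zero. By Chebyshev's inequality, there is an $N$, independent of $n$, with the following property: any $N$ given observations other than $i$ include at least $2k$ in-bag ones with probability at least $15/16$.

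Let $E_i$ be the event that $\epsilon=2$ for the $N$ nearest observations on each side of $Z_i$, or for all those on a side that has fewer. Then $\mathbb P(E_i)\ge4^{-N}$. Condition on data in $E_i$ and on a nonempty $\Lambda_i$.

For each tree in $\Lambda_i$, with probability at least $7/8$, all draws in the leaf of $X_i$ are among these neighbours. The prediction is then at least $2$, and it is always at least $-2$. Hence the conditional mean of $WY(i)$ is at least $3/2$, whereas $Z_i\le1$. Since $\epsilon_i$ is independent of $(Z_i,WY(i))$,
$$\mathbb E(Y_i-WY(i))^2=4+\mathbb E(Z_i-WY(i))^2\ge4+\kappa4^{-N-1}.$$
This contradicts (C.1).

**(iii)** Choose an even $p$ with $\mu:=2(1-1/p)>2^\theta$. We first construct a distribution for which
$$v^\star(U)=\frac{|U|}p+\frac1p\,1\{|U|=p/2,\ 1\in U\}.$$
This function is monotone, so the families $\mathcal A_h=\{U:pv^\star(U)\ge h\}$, $h\in[p]$, are closed under taking supersets.

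We use secret sharing (Benaloh and Leichter, 1990). Let $S_1,\dots,S_p$ be independent uniform signs. Given these, and independently for each $h$ and each $A\in\mathcal A_h$, draw signs $(S_{h,A,j})_{j\in A}$ uniformly among those with product $S_h$. Let $X^{(j)}$ encode all the signs with last index $j$, and let $Y=p^{-1/2}\sum_hS_h$.

Then $X^{(U)}$ determines $S_h$ if $U\in\mathcal A_h$, and is independent of $S_h$ otherwise. This gives the stated $v^\star$. Its Shapley effects are $Sh_1^\star=1/p+1/p^2$ and $Sh_j^\star=1/p-1/(p^2(p-1))$ for $j>1$. Hence
$$\big|\mathbf{Sh}^\star(U)-|U|/p\big|\ge p^{-3}\quad\text{for every nonempty proper }U.\tag{C.2}$$

Take $\delta=1$, $M=\lceil\log n\rceil$, subsamples of size $a=\lfloor n/2\rfloor$, and $k=\lfloor\sqrt a\rfloor$. Grow complete trees with balanced cuts in the marked directions, to depth $d=\lfloor\log a/(2\log(1/\gamma))\rfloor$. Every leaf holds at least $\sqrt a$ draws, $t=2^d$, and (B1) and (B2) hold.

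A node of depth $h$ defines a given set of size $p/2$ with probability at most $2^{-h-1}$. The expected count of all sets of this size is thus at most $2^pd$ per tree.

The number of leaves whose path avoids variable $1$ is the size of generation $d$ of a Galton–Watson process. It has mean $\mu^d$ and variance $O(\mu^{2d})$. The parents of these leaves define proper subsets. By Chebyshev's inequality, the total count of proper subsets in the forest is at least $M\mu^d/4$ with probability tending to one. It follows that
$$K\sum_{|U|=p/2}\hat p(U)=O_{\mathbb P}\big(d\,2^{\theta d}/\mu^d\big)=o_{\mathbb P}(1).$$
With probability tending to one, no set of size $p/2$ receives any weight, with or without pairing.

Lemma 2 applies, so $\varepsilon_v\to0$ in probability. Also $\mathbb E\sum\omega(U)\le\sum w(U)$. The loss at the feasible vector $(\hat\tau/p,\dots,\hat\tau/p)$ therefore tends to zero in probability, and so does $\ell(\widehat{\mathbf{Sh}})$.

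Let $U_0$ maximize $\hat p$. Since $\hat p(U_0)\ge2^{-p}$ and $K\to\infty$, we have $\omega(U_0)\ge w(U_0)/4$ with probability tending to one. In particular, $|U_0|\ne p/2$ with probability tending to one, and $\widehat{\mathbf{Sh}}(U_0)-|U_0|/p\to0$ in probability. By (C.2), SHAFF is inconsistent. ∎

*Proof of Theorem 3.* Fix $U$, and take $g=m_U$ and $\xi=Y-m_U$, so that $|\xi|\le2$. Since $2\alpha\le1$, Jensen's inequality and Lemma 6 give
$$\mathbb E\|Tg-g\|_n^2\le L^2(\mathbb EP_n\Delta)^{2\alpha}\le CpL^2\psi^{2\alpha}.$$
Lemma 7 with $r_0/a\le1/k$ gives $\mathbb E\|T\xi\|_n^2\le Cp\log^2(ek)/k$. By (B.3),
$$\mathbb E\|WY-m_U\|_n^2\le\frac{Cp}\kappa\Big(L^2\psi^{2\alpha}+\frac{\log^2(ek)}k+e^{-\kappa M}\Big).\tag{C.3}$$

Next, expand
$$\|Y-WY\|_n^2-\mathbb E\xi^2=\big(\|\xi\|_n^2-\mathbb E\xi^2\big)+2\langle\xi,m_U\rangle-2\langle\xi,WY\rangle+\|WY-m_U\|_n^2.$$
The first two terms are averages of bounded centered i.i.d. variables, so their mean absolute values are at most $C/\sqrt n$. For the third term, write
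$$\langle\xi,WY\rangle=\sum_{l=1}^MV_l,\qquad V_l=\frac1n\sum_{i:\,l\in\Lambda_i}\frac{\xi_i\,T_lY(i)}{|\Lambda_i|}.$$
No ranks are used here, so tree $l$ depends only on its own draws and its own randomization. Condition on the randomization of all trees, on the in-bag observations of tree $l$, and on all the $X_i^{(U)}$. The terms of $V_l$ are then independent and centered. By symmetry in $l$ and (B.2),
$$\mathbb EV_l^2\le\frac4{nM}\,\mathbb E\big[1_{\Lambda_1\ne\emptyset}/|\Lambda_1|\big]\le\frac8{\kappa nM^2}.$$
Hence $\mathbb E|\langle\xi,WY\rangle|\le\sqrt{8/(\kappa n)}$.

Treating the cases $\hat\sigma_Y\ge\mathbb V[Y]/2$ and $\hat\sigma_Y<\mathbb V[Y]/2$ separately, we obtain
$$\min\big(1,|\hat v(U)-v^\star(U)|\big)\le\frac2{\mathbb V[Y]}\Big(\big|\|Y-WY\|_n^2-\mathbb E\xi^2\big|+|\hat\sigma_Y-\mathbb V[Y]|\Big).$$
Moreover, $\mathbb E|\hat\sigma_Y-\mathbb V[Y]|\le C/\sqrt n$. Summing over the fewer than $2^p$ sets $U$ and using (C.3) gives
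$$\mathbb E\min(1,\varepsilon_v)\le\frac{Cp\,2^p}{\kappa\mathbb V[Y]}\Big(L^2\psi^{2\alpha}+\frac{\log^2(ek)}k+\frac1{\sqrt n}+e^{-\kappa M}\Big).$$
Integrating the bound of Lemma 1 gives
$$\mathbb E\min(1,\varepsilon_w)\le2^pe^{-qM/8}+C\sqrt{pb/(qK)}.$$
Lemma 3 concludes, since $p\,2^p\sqrt{\log p}\le C3^p$ and $\kappa\mathbb V[Y]\le1$. ∎
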